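# Learning Stabilizing Controllers for Continuous-Time Linear Systems in $n$ Damped Policy Improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many policy improvements damped policy iteration needs, starting from the zero gain, to stabilize a stabilizable continuous-time linear system with $n$ states. The weights are fixed and positive definite, policy evaluation is exact, and only the damping parameter is chosen. The worst-case number is exactly $n$. It is attained by lowering the damping until an input-weighted trace of the cost matrix has grown by a prescribed budget. The budget is large but explicit, and depends only on dimensions and norm bounds. For a single-input plant and a sufficiently large budget, one improvement per unstable eigenvalue suffices. In contrast, greedy use of a constant budget on the norm of the cost increment admits no bound in terms of $n$.

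## I. Introduction

Policy iteration is a standard route from trajectory data to the linear quadratic regulator (LQR) [1], [2], but it has to be started from a stabilizing gain. Damping removes this requirement. One shifts the dynamics until the zero gain is stabilizing, and then withdraws the shift while improving the policy. The idea appears in [3] for decentralized control, and was combined with policy iteration in [4] for discrete time and in [5], [6] for continuous time. In the scheme of Jing et al. [5], each improvement is preceded by a greedy step: the damping is made as small as possible, subject to a budget $\sigma$ on the norm of the change in the cost matrix. Convergence is proved there without an iteration count.

This paper asks how many improvements such a scheme needs, and whether the answer depends on how the budget is measured. The bounds we know of for damping methods grow with the optimal cost matrix $P^*$, which is unbounded near a loss of stabilizability. In discrete time, [7] uses $O((\operatorname{tr}P^*)^4\log(1/\gamma_0))$ discount updates, where $\gamma_0$ is the initial discount. The explicit rules of [8], [9] also have cost-dependent counts. In continuous time, [10] uses $O(\alpha_0\operatorname{tr}P^*/\lambda_{\min}(Q))$ updates from an initial damping $\alpha_0$, each with a full run of policy iteration. The recent finite-horizon method [11] needs a sufficiently long, plant-dependent horizon.

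We show that a change of budget removes this dependence. If the increment in [5] is measured by an input-weighted trace and the budget exceeds an explicit threshold, then $n$ exact improvements suffice for every stabilizable plant with positive definite weights (Theorem 1). No damping schedule has a smaller worst case (Theorem 2 and Example 1). For one input and a sufficiently large budget, $n$ can be replaced by the number of unstable eigenvalues (Theorem 3). With the original budget used greedily, the count is unbounded already for $n=2$, even if $\sigma$ is tuned to the plant (Theorem 4).

The proof shows that the guaranteed number of fast stable poles rises by one with each improvement. This recalls model-based methods that move eigenvalues successively [12], although our iteration computes no invariant subspace. We use two classical ideas: Kalman's return difference inequality [13], and the positive realness of the quotient of successive Newton iterates, which goes back to Wilson's work on spectral factorization [14].

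Section II presents the algorithm and the upper bound. Section III studies its sharpness, Section IV gives two examples, and Section V concludes. Theorem 1 is proved in the appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a complex matrix $X$, $X^*$ is its conjugate transpose. A matrix is Hurwitz if all its eigenvalues have negative real parts. Eigenvalues are counted with multiplicity, and those with nonnegative real parts are called unstable.

## II. Damped Policy Iteration with a Trace Budget

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u=-Kx\in\mathbb R^m$, and running cost $x^TQx+u^TRu$.

**Assumption 1.** $(A,B)$ is stabilizable, $Q\succ0$, and $R\succ0$.

### A. The Damped Iteration

Let $K_0=0$, $P_{-1}=0$ and $A_k=A-BK_k$. One *improvement* chooses $\alpha_{k+1}\ge0$ such that $A_k-\alpha_{k+1}I$ is Hurwitz, and computes

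$$(A_k-\alpha_{k+1}I)^TP_k+P_k(A_k-\alpha_{k+1}I)+Q+K_k^TRK_k=0,\tag{1}$$

$$K_{k+1}=R^{-1}B^TP_k.\tag{2}$$

Any such sequence $\alpha_1,\alpha_2,\dots$ is called an *admissible schedule*.

**Problem 1.** Find the least $N$ such that every system of order $n$ satisfying Assumption 1 has an admissible schedule making $A_k$ Hurwitz for some $k\le N$.

With $\Delta_k=K_{k+1}-K_k$, equations (1)–(2) give Kleinman's identity [1]:

$$(A_{k+1}-\alpha_{k+1}I)^TP_k+P_k(A_{k+1}-\alpha_{k+1}I)=-Q-K_{k+1}^TRK_{k+1}-\Delta_k^TR\Delta_k.\tag{3}$$

Hence $A_{k+1}-\alpha_{k+1}I$ is Hurwitz. Also, an improvement that repeats the previous damping gives $P_k\preceq P_{k-1}$.

In all proofs we take $R=I$. This amounts to replacing $B$ by $BR^{-1/2}$ and $K_k$ by $R^{1/2}K_k$, which changes neither $A_k$ nor $P_k$.

### B. One Improvement in the Frequency Domain

Define $p_k(s)=\det(sI-A_k)$ and

$$X_k(s)=(sI-A_k)^{-1}B,\qquad T_k=I-K_kX_k,\qquad F_k=I+\Delta_kX_k.$$

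**Lemma 1.** Let $R=I$. For every admissible schedule:

(a) $\det F_k=p_{k+1}/p_k$, $\ \det T_k=p_0/p_k$, and $X_k=(sI-A)^{-1}BT_k$.

(b) If $\operatorname{Re}s\ge\alpha_{k+1}$, then

$$F_k+F_k^*=I+T_k^*T_k+X_k^*\big[Q+2(\operatorname{Re}s-\alpha_{k+1})P_k\big]X_k\succeq I.\tag{4}$$

(c) $T_0=I$, and $\|T_k(s)\|\le1$ for $k\ge1$ and $\operatorname{Re}s\ge\alpha_k$.

*Proof.* Part (a) follows from $\det(I+UV)=\det(I+VU)$ and $(sI-A)X_k=B-BK_kX_k$.

For (b), rewrite (1) as

$$(sI-A_k)^*P_k+P_k(sI-A_k)=Q+K_k^TK_k+2(\operatorname{Re}s-\alpha_{k+1})P_k.$$

Multiply by $X_k^*$ on the left and $X_k$ on the right. The left side becomes $K_{k+1}X_k+(K_{k+1}X_k)^*$. Adding $2I-K_kX_k-(K_kX_k)^*$ to both sides gives (4).

For (c), identity (3) gives $(sI-A_k)^*P_{k-1}+P_{k-1}(sI-A_k)\succeq K_k^TK_k$. The same multiplication yields $K_kX_k+(K_kX_k)^*\succeq(K_kX_k)^*K_kX_k$, which is $T_k^*T_k\preceq I$. $\square$

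### C. Stabilization in $n$ Improvements

Let $P_k(\alpha)$ be the solution of (1) with damping $\alpha$. The rule of [5] minimizes $\alpha$ subject to $P_k(\alpha)\succ0$ and $\|P_k(\alpha)-P_{k-1}\|<\sigma$. We put the budget instead on

$$\tau_k(\alpha)=\operatorname{tr}\big(R^{-1}B^T(P_k(\alpha)-P_{k-1})B\big).$$

Since $\tau_k(\alpha_{k+1})=\operatorname{tr}A_k-\operatorname{tr}A_{k+1}$, this is the decrease in the sum of the closed-loop poles. Let $\rho>0$ be any number with

$$\|A\|\le\rho,\qquad \|Q\|\operatorname{tr}(BR^{-1}B^T)\le\rho^2.\tag{5}$$

> **Algorithm 1: Damped policy iteration with a trace budget**
>
> **Input:** $Q$, $R$, $\rho$, and a budget $h$. **Output:** a stabilizing gain.
>
> 1. Set $k=0$, $K_0=0$, $P_{-1}=0$, $\alpha_0=2\rho$.
> 2. If $A_k$ is Hurwitz, return $K_k$.
> 3. Choose $\alpha_{k+1}\in(0,\alpha_k)$ such that $A_k-\alpha_{k+1}I$ is Hurwitz and $h\le\tau_k(\alpha_{k+1})\le2h$.
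> 4. Compute $P_k$ and $K_{k+1}$ from (1)–(2), set $k\leftarrow k+1$, and go to Step 2.

**Remark 1.** The algorithm runs on the data used in [5]. Under the rank condition there, (1)–(2) are equivalent to a linear system formed from one off-policy trajectory. The matrix $A_k-\alpha I$ is Hurwitz exactly when (1) has a positive definite solution. The trace is available from

$$\operatorname{tr}(R^{-1}B^TP_kB)=\operatorname{tr}(RK_{k+1}P_k^{-1}K_{k+1}^T).$$

Since $\tau_k$ decreases in $\alpha$, Step 3 can be done by bisection.

**Theorem 1.** Suppose that Assumption 1 and (5) hold, and that

$$h\ge(2^{m+8}n)^{2n^2}\rho.\tag{6}$$

Then Step 3 is always feasible. Every $A_k$ generated by Algorithm 1 has at least $k$ eigenvalues with negative real part and modulus at least $6n(2^{m+6}n)^{-n}h$. In particular, the algorithm returns a stabilizing gain after at most $n$ improvements.

**Remark 2.** Neither the count nor the threshold involves $P^*$, $\lambda_{\min}(Q)$, a controllability margin or an eigenvalue gap. The count is the number of gain updates. It excludes the trial evaluations in Step 3, which all concern the same gain and whose number can depend on conditioning. The threshold (6) is not optimized and produces very large gains. We make no claim for noisy data.

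## III. Sharpness of the Bound

Two of the proofs below take limits in which poles may escape to infinity. The following normalization handles this.

**Lemma 2.** Consider a sequence of real monic polynomials $p$ of degree $n$ whose roots satisfy $\operatorname{Re}\lambda\le\bar\alpha$, and let $s_0=\bar\alpha+1$. Then $p(s_0)\ge1$, and along a subsequence $p/p(s_0)$ converges to a nonzero polynomial $\chi$. A root of $\chi$ of multiplicity $\mu$ is the limit of exactly $\mu$ roots of $p$, and all other roots of $p$ tend to infinity.

*Proof.* We have $|s_0-\lambda_l|\ge1$ for every root, and

$$\frac{p(s)}{p(s_0)}=\prod_l\Big(1+\frac{s-s_0}{s_0-\lambda_l}\Big).$$

Thus the coefficients are bounded and the value at $s_0$ is $1$. The last assertion is Hurwitz's theorem. $\square$

### A. A Lower Bound for All Schedules

**Theorem 2.** Suppose the eigenvalues of $A$ have $\nu\ge1$ distinct positive real parts. Fix $B$, $R\succ0$ and $\bar\alpha>0$. There is $q>0$ such that, for $0\prec Q\preceq qI$, no admissible schedule with all $\alpha_k\le\bar\alpha$ produces a stabilizing gain in fewer than $\nu$ improvements.

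*Proof.* Suppose not. Then there are $N<\nu$, a sequence $Q\to0$, and corresponding schedules for which $A_N$ is Hurwitz. Clearly $N\ge1$. All limits below are along this sequence. By Lemma 2, we may assume $p_k/p_k(s_0)\to\chi_k$ for $k\le N$.

Choose eigenpairs $Av_j=\lambda_jv_j$ with $\operatorname{Re}\lambda_1>\dots>\operatorname{Re}\lambda_\nu>0$. Call mode $j$ *dormant at stage $k$* if there are vectors $w\to v_j$ such that $\xi(s)=(sI-A_k)^{-1}w$ has two properties:

- all poles of $\xi$ tend to $\lambda_j$;
- $K_k\xi\to0$ locally uniformly on $\mathbb C\setminus\{\lambda_j\}$.

A nonzero $\xi$ has a pole, so in this case an eigenvalue of $A_k$ tends to $\lambda_j$. We prove by induction on $k\le N$ that all modes $j>k$ are dormant at stage $k$. Taking $k=N$ and $j=\nu$ then contradicts stability of $A_N$.

For $k=0$, take $w=v_j$. Assume the claim at stage $k<N$, and let $j\ge k+2$, with $w$ and $\xi$ as above. Dormancy of mode $k+1$ and admissibility give $\alpha_{k+1}\ge\operatorname{Re}\lambda_{k+1}-o(1)$. Choose a small circle $\Gamma$ centered at $\lambda_j$ whose closed disc contains no root of $p_0\chi_{k+1}$ other than $\lambda_j$. We may assume that eventually $\operatorname{Re}s\le\alpha_{k+1}-c$ on $\Gamma$, for a fixed $c>0$.

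*The cost of $w$ tends to zero.* On $\Gamma$, we have $K_k\xi\to0$, and $\xi=(sI-A)^{-1}(w-BK_k\xi)$ is bounded. The trajectory

$$x(t)=e^{A_kt}w=\frac1{2\pi\mathrm i}\oint_\Gamma e^{st}\xi(s)\,ds$$

therefore satisfies $e^{-\alpha_{k+1}t}\|x(t)\|\le O(1)e^{-ct}$ and $e^{-\alpha_{k+1}t}\|K_kx(t)\|\le o(1)e^{-ct}$. Since $Q\to0$, the integral representation of the solution of (1) gives $w^*P_kw\to0$.

*The new input tends to zero.* By (3),

$$\int_0^\infty e^{-2\alpha_{k+1}t}\|K_{k+1}e^{A_{k+1}t}w\|^2dt\le w^*P_kw.$$

By the Cauchy–Schwarz inequality, the Laplace transform $\zeta(s)=K_{k+1}(sI-A_{k+1})^{-1}w$ tends to zero for $\operatorname{Re}s\ge s_0$. The vector polynomial $\zeta p_{k+1}/p_{k+1}(s_0)$ has degree less than $n$, so its coefficients tend to zero. Hence $\zeta\to0$ uniformly on $\Gamma$, and on this circle

$$(sI-A_{k+1})^{-1}w=(sI-A)^{-1}(w-B\zeta)\to\frac{v_j}{s-\lambda_j}.$$

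*The mode stays dormant.* Define the spectral projection

$$w'=\frac1{2\pi\mathrm i}\oint_\Gamma(zI-A_{k+1})^{-1}w\,dz.$$

Then $w'\to v_j$. The poles of $(sI-A_{k+1})^{-1}w'$ are roots of $p_{k+1}$ inside $\Gamma$, so they tend to $\lambda_j$. Outside $\Gamma$,

$$K_{k+1}(sI-A_{k+1})^{-1}w'=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\zeta(z)}{s-z}\,dz\to0$$

locally uniformly. Any smaller fixed circle eventually gives the same $w'$, so this convergence holds on $\mathbb C\setminus\{\lambda_j\}$. Thus mode $j$ is dormant at stage $k+1$. $\square$

Consequently, take any stabilizable plant with $n$ distinct positive real eigenvalues, with any number of inputs, and fix $\bar\alpha\ge2\|A\|$. For all sufficiently small $Q\succ0$, the least number of improvements over schedules bounded by $\bar\alpha$ is exactly $n$. Example 1 below needs $n$ improvements even without a bound on the schedule, so the answer to Problem 1 is $N=n$.

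### B. Single-Input Systems

**Theorem 3.** Let $m=1$, let Assumption 1 and (5) hold, and let $A$ have $n_u$ unstable eigenvalues. For all $h$ above a plant-dependent threshold, Algorithm 1 stops after at most $n_u$ improvements.

*Proof.* Suppose that, along a sequence $h\to\infty$, none of $A_0,\dots,A_{n_u}$ is Hurwitz. Apply Lemma 2 with $\bar\alpha=2\rho$, so that $p_k/p_k(s_0)\to\chi_k$ for $k\le n_u$.

Fix $k<n_u$, and write $\tilde f(s)=f(2\alpha_{k+1}-s)$ for a real polynomial $f$. On the line $\operatorname{Re}s=\alpha_{k+1}$, $\tilde f$ is the complex conjugate of $f$. Multiplying (4) by $|p_k|^2$ and using Lemma 1(a) gives the polynomial identity

$$p_{k+1}\tilde p_k+\tilde p_{k+1}p_k-p_k\tilde p_k=p_0\tilde p_0+\tilde y^TQy,\tag{7}$$

where $y(s)=\operatorname{adj}(sI-A)B$. The right side has bounded coefficients.

By Theorem 1, $p_{k+1}$ has a root tending to infinity, so $p_{k+1}(s_0)\to\infty$. By (4), $p_k(s_0)/p_{k+1}(s_0)\in(0,2]$. Pass to a subsequence on which this ratio tends to $t$ and $\alpha_{k+1}\to\alpha\ge0$. Dividing (7) by $p_k(s_0)p_{k+1}(s_0)$ and taking limits gives

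$$\chi_{k+1}(s)\chi_k(2\alpha-s)=\chi_k(s)\big[t\chi_k(2\alpha-s)-\chi_{k+1}(2\alpha-s)\big].$$

The roots of $\chi_k$ have real part at most $\alpha$, so $\chi_k(2\alpha-s)\ne0$ for $\operatorname{Re}s<0$. Hence every root of $\chi_k$ in the open left half-plane is a root of $\chi_{k+1}$ of at least the same multiplicity.

It follows that $n-n_u$ eigenvalues of $A_{n_u}$ converge to the stable eigenvalues of $A$. By Theorem 1, another $n_u$ eigenvalues have negative real parts and moduli tending to infinity. So $A_{n_u}$ is eventually Hurwitz, a contradiction. $\square$

### C. The Norm Budget

We return to the rule of [5]. Its implementation either respects the budget $\sigma$ or repeats the previous damping. The only greediness we need is that the first step uses at least half of the budget. For the plant below, this holds whenever the first minimization is solved accurately enough.

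**Theorem 4.** Let $A=\operatorname{diag}\{2,1\}$, $B=(1,\delta)^T$ with $0<\delta\le1$, $Q=I$ and $R=1$. Let $\sigma>0$ be arbitrary. Consider a nonincreasing admissible schedule such that $\|P_0\|\ge\sigma/2$ and, for each $k\ge1$, either $\|P_k-P_{k-1}\|\le\sigma$ or $\alpha_{k+1}=\alpha_k$. If $K_N$ is stabilizing, then

$$N2^N\ge\frac1{7\delta}.$$

*Proof.* A gain $(\kappa_1,\kappa_2)$ has closed-loop polynomial

$$(s-2)(s-1)+\kappa_1(s-1)+\delta\kappa_2(s-2).\tag{8}$$

The matrix $P_0$ is diagonal, with $\gamma:=\|P_0\|=1/(2(\alpha_1-2))$. The entries of $K_1$ are positive and the first is $\gamma$, so $p_1(\alpha_1)\ge\gamma(\alpha_1-1)$. By (4), $p_{k+1}(\alpha_1)\ge p_k(\alpha_1)/2$.

Since $A_N$ is Hurwitz, $p_N$ has positive coefficients. If $\gamma\ge1/2$, then $2<\alpha_1\le3$, and

$$p_N(1)\ge\frac{p_N(\alpha_1)}{\alpha_1^2}\ge2^{1-N}\gamma\,\frac{\alpha_1-1}{\alpha_1^2}\ge\frac{4\gamma}{9\cdot2^N}.$$

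If $\gamma<1/2$, the same final bound holds because $p_N(1)>1$.

On the other hand, $\|P_{N-1}\|\le\gamma+(N-1)\sigma\le2N\gamma$. By (8),

$$p_N(1)\le\delta\|K_N\|\le2\sqrt2\,N\delta\gamma.$$

Comparing the two bounds gives $N2^N\ge\sqrt2/(9\delta)\ge1/(7\delta)$. $\square$

For these plants, (5) holds with $\rho=2$. Algorithm 1 therefore stabilizes all of them in at most two improvements, with one value of $h$.

## IV. Examples

**Example 1 (independent agents).** Consider the agents $\dot x_j=2jx_j+u_j$, $j=1,\dots,n$, with $Q=R=I$. The gains remain diagonal, and an improvement with damping $\alpha$ updates their entries by

$$\kappa_j^+=\frac{1+\kappa_j^2}{2(\alpha-2j+\kappa_j)}.$$

We claim that after $k\le n-1$ improvements, $0\le\kappa_j\le1$ for all $j\le n-k$. This holds for $k=0$. If it holds for $k$, admissibility for agent $n-k$ forces $\alpha>2(n-k)-1$. For $j\le n-k-1$ the denominator then exceeds $2$, so $0<\kappa_j^+\le1$.

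Thus agent 1 is unstable under $K_0,\dots,K_{n-1}$. Every admissible schedule needs at least $n$ improvements, although each agent alone needs only one.

**Example 2 (Theorem 3 fails for two inputs).** Consider two independent agents and $R=I_2$. The first is $\dot x_1=5x_1+u_1$ with state weight $1$. The second has drift, input matrix and state weight

$$\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0\\1\end{pmatrix},\qquad\begin{pmatrix}120&-46\\-46&18\end{pmatrix}\succ0.$$

There is one unstable eigenvalue. As $h\to\infty$, Algorithm 1 has $\alpha_1\to5$. The blocks of $P_0$ and $A_1$ belonging to the second agent converge, respectively, to

$$\begin{pmatrix}10&-3\\-3&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-1&1\\3&-2\end{pmatrix}.$$

The latter has determinant $-1$. For all large $h$, the first improvement therefore destabilizes the stable agent. This is why the proof of Theorem 1 counts fast poles rather than unstable ones.

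## V. Conclusions

For stabilizable continuous-time systems with fixed positive definite weights and exact evaluation, damped policy iteration from the zero gain needs exactly $n$ improvements in the worst case. The greedy damping step of [5] attains this number once its budget is placed on an input-weighted trace and is large enough. With its original norm budget, the greedy step has no bound in terms of $n$. It remains open whether a ratio $h/\rho$ polynomial in $n$ and $m$ suffices in Theorem 1.

## VI. Appendix: Proof of Theorem 1

Recall that $R=I$. We first check that Step 3 is feasible. Suppose $A_k$ is not Hurwitz, and let $a\ge0$ be its spectral abscissa. Then $a<\alpha_k$, by (3) if $k\ge1$ and by (5) if $k=0$. Let $w^*$ be a unit left eigenvector of $A_k$ for an eigenvalue of real part $a$. Stabilizability gives $w^*B\ne0$. For $\alpha>a$,

$$\operatorname{tr}(B^TP_k(\alpha)B)\ge\lambda_{\min}(Q)\int_0^\infty e^{-2\alpha t}\|e^{A_kt}B\|_F^2\,dt\ge\frac{\lambda_{\min}(Q)\|w^*B\|^2}{2(\alpha-a)}.$$

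Hence $\tau_k(\alpha)\to\infty$ as $\alpha\downarrow a$. At the other end, $\tau_k(\alpha_k)\le0$ for $k\ge1$ by (3), and $\tau_0(2\rho)\le\rho/2<h$ by (5). Continuity provides a valid $\alpha_{k+1}\in(a,\alpha_k)$.

Next, define

$$H=6nh,\qquad\theta=(2^{m+6}n)^{-n},\qquad r=\theta H,\qquad d=\frac H2\Big(\frac\theta2\Big)^n.$$

Since $16^{n^2}\ge3\cdot4^n$, condition (6) gives $h\ge3(2/\theta)^{2n}\rho$. This implies $d^2\ge4\rho H$, and hence $d\ge4\rho H/d=8\rho(2/\theta)^n$. We will use the consequences

$$d^2\ge4\rho H,\qquad100mn\rho\le d\le r\le nh.\tag{9}$$

In particular, $h\ge100\rho$. Two lemmas prepare the proof. The first bounds the poles and shows that large poles are stable.

**Lemma 3.** Let $A_k$, $k\le n$, be generated by Algorithm 1. Write its eigenvalues as $\lambda_l=\alpha_k-a_l+\mathrm ib_l$, where $a_l>0$. Then:

(a) $\sum_la_l\le3nh$, and $|\lambda_l|\le5nh$ for all $l$.

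(b) If $0\le\operatorname{Re}s\le2\rho$ and $|s|\ge r$, then $|s-\lambda_l|\ge d$ for all $l$.

(c) If $|\lambda_l|\ge r$, then $\operatorname{Re}\lambda_l<0$.

*Proof.* Each improvement raises $\operatorname{tr}(BK_k)$ by at most $2h$, so

$$\sum_la_l=n\alpha_k-\operatorname{tr}A+\operatorname{tr}(BK_k)\le3n\rho+2nh\le3nh.$$

Lemma 1(a) and (c) give

$$|p_k(s)|\ge|p_0(s)|\qquad\text{for }\operatorname{Re}s\ge\alpha_k.\tag{10}$$

Grouping conjugate roots, we find

$$|p_k(\alpha_k+\mathrm i\omega)|^2=\omega^{2n}+\omega^{2n-2}\sum_l(a_l^2-b_l^2)+\cdots.$$

In the same expansion of $|p_0(\alpha_k+\mathrm i\omega)|^2$, the coefficient of $\omega^{2n-2}$ is at least $-n\rho^2$. Letting $\omega\to\infty$ in (10) gives $\sum b_l^2\le\sum a_l^2+n\rho^2$. Therefore $|\lambda_l-\alpha_k|^2\le18n^2h^2+n\rho^2$. Together with $\alpha_k\le2\rho\le h/50$, this proves (a).

For (b), let $z=2\rho+\mathrm i\operatorname{Im}s$. Then $|z|\ge r$, and so $|z|+5nh\le|z|/\theta$. By (10) and (a),

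$$(|z|/2)^n\le|p_0(z)|\le|p_k(z)|\le|z-\lambda_l|\,(|z|/\theta)^{n-1}.$$

Thus $|z-\lambda_l|\ge r2^{-n}\theta^{n-1}=2d$. Since $|z-s|\le2\rho\le d$, part (b) follows.

Finally, $\operatorname{Re}\lambda_l<2\rho$. An eigenvalue violating (c) would therefore contradict (b) with $s=\lambda_l$. $\square$

The second lemma shows that the budget must be spent at low frequencies, which forces $p_k(r)$ to grow.

**Lemma 4.** If Algorithm 1 performs an improvement at stage $k<n$, then

$$|p_{k+1}(r)|\ge\frac{|p_k(r)|}{15n2^m\theta}.$$

*Proof.* Write $\alpha=\alpha_{k+1}$ and $\beta=\alpha_k$. Let $f(s)=\operatorname{tr}F_k(s)-m$ and $g(\omega)=2\operatorname{Re}f(\alpha+\mathrm i\omega)$. By (4), at $s=\alpha+\mathrm i\omega$,

$$g+m=\|T_k\|_F^2+\operatorname{tr}(X_k^*QX_k)\ge0.\tag{11}$$

The function $f$ is real rational, strictly proper, and analytic on $\operatorname{Re}s\ge\alpha$. Poisson's formula gives

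$$f(\alpha+x)=\frac1{2\pi}\int_{\mathbb R}\frac{x\,g(\omega)}{x^2+\omega^2}\,d\omega,\qquad x>0.\tag{12}$$

Since $g$ is even, rational and zero at infinity, it is integrable. Multiplying (12) by $x$ and letting $x\to\infty$ yields

$$\int_{\mathbb R}g\,d\omega=2\pi\operatorname{tr}(\Delta_kB)\ge2\pi h.\tag{13}$$

*High frequencies contribute at most $3h$.* We use a reflection argument of Bernstein–Walsh type. The matrix function $T_k(s)p_k(s)/p_k(2\beta-s)$ is proper and has no pole in $\operatorname{Re}s\le\beta$. By Lemma 1(c), its norm is at most $1$ on $\operatorname{Re}s=\beta$. The maximum principle extends this bound to the half-plane $\operatorname{Re}s\le\beta$. At $s=\alpha+\mathrm i\omega$ we obtain

$$\|T_k(s)\|^2\le\frac{|p_k(2\beta-\bar s)|^2}{|p_k(s)|^2}=\prod_l\Big(1+\frac{4(\beta-\alpha)a_l}{|s-\lambda_l|^2}\Big)\le e^{\phi(\omega)},$$

where $\phi(\omega)=8\rho\sum_la_l/|s-\lambda_l|^2$.

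Let $|\omega|\ge r$. Lemma 3(b) gives $|s-\lambda_l|\ge\max\{d,|\omega-b_l|\}$. By Lemma 3(a) and (9), $\phi\le4\rho H/d^2\le1$, so

$$\|T_k(s)\|^2\le1+2\phi\le3.$$

Since $\int_{\mathbb R}\max\{d,|\omega|\}^{-2}d\omega=4/d$,

$$\int_{|\omega|\ge r}\big(\|T_k\|_F^2-m\big)\,d\omega\le2m\cdot8\rho\cdot3nh\cdot\frac4d\le2h.$$

Also, Lemma 1(a) and (5) give $\operatorname{tr}(X_k^*QX_k)\le3\rho^2/(|\omega|-\rho)^2$. The integral of this bound over $|\omega|\ge r$ is $6\rho^2/(r-\rho)\le h$. Hence $\int_{|\omega|\ge r}g\,d\omega\le3h$, and (13) implies

$$\int_{|\omega|<r}g\,d\omega\ge\pi h.\tag{14}$$

*Low frequencies make the determinant large.* Let $S=\tfrac12\big(F_k(r)+F_k(r)^T-I\big)$, which is positive semidefinite by (4). Apply (12) with $x=r-\alpha\in[r/2,r]$. Using (11) and (14),

$$\operatorname{tr}S=f(r)+\frac m2=\frac1{2\pi}\int_{\mathbb R}\frac{x\,(g+m)}{x^2+\omega^2}\,d\omega\ge\frac h2\cdot\frac{x}{x^2+r^2}\ge\frac h{5r}.$$

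The determinant of a real matrix with positive definite symmetric part is at least the determinant of that part, because $\det(I+J)\ge1$ for real skew-symmetric $J$. Therefore

$$\det F_k(r)\ge\det\big(\tfrac12I+S\big)\ge2^{1-m}\operatorname{tr}S\ge\frac1{15n2^m\theta}.$$

Lemma 1(a) completes the proof. $\square$

*Proof of Theorem 1.* Let $A_k$, $1\le k\le n$, be generated by the algorithm. Since $|p_0(r)|\ge(r/2)^n$, Lemma 4 gives

$$|p_k(r)|\ge(r/2)^n(15n2^m\theta)^{-k}.$$

Suppose at most $k-1$ eigenvalues of $A_k$ have modulus at least $r$. By Lemma 3(a), each of them satisfies $|r-\lambda_l|\le H=r/\theta$. Every other eigenvalue satisfies $|r-\lambda_l|\le2r$. Hence

$$|p_k(r)|\le(2r)^n\theta^{-(k-1)}.$$

The two bounds imply $\theta^{-1}\le(60n2^m)^n$, which contradicts $\theta^{-1}=(64n2^m)^n$.

Thus at least $k$ eigenvalues have modulus at least $r=6n(2^{m+6}n)^{-n}h$. By Lemma 3(c), they have negative real parts. If the algorithm reaches $k=n$, then $A_n$ is Hurwitz and the algorithm stops. $\square$
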